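\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[leqno]{amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\K{\mathcal{K}}
\def\ba{\mathbf{a}}
\def\bd{\mathbf{d}}
\def\be{\mathbf{e}}
\def\bg{\mathbf{g}}
\def\bv{\mathbf{v}}
\def\bw{\mathbf{w}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\supp{\mathrm{supp}}
\def\RIP{\mathrm{RIP}}
\def\plog{\operatorname{polylog}}

\begin{document}

\begin{center}
{\LARGE\bf Sparse Recovery Is Inherently Sequential:\\[2mm]
Limits of Newton Methods for\\[2mm] $\ell_0$-Regularized Optimization}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
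\end{center}

\begin{abstract}
\noindent Newton-type methods for $\ell_0$-regularized optimization converge quadratically after the support has been identified. We ask whether any method can be superlinear without waiting for that moment. We prove that computing the global minimizer is P-hard under polylogarithmic-space reductions, even for noiseless compressed sensing with a matrix that has the $\ell_1$ restricted isometry property and the null space property with arbitrarily small constants. This determines the best uniform rate on such problems. A thresholding method gains $B$ bits of accuracy in $B$ iterations. No method gains them in $B^{1-\gamma}$ iterations, up to polylogarithmic factors, unless every polynomial-time computation can be carried out in space $N^\eta$ for every $\eta>0$. An iteration may read the whole matrix and solve arbitrary linear systems, so the bound covers Newton, reweighted least squares and interior point methods. Under a stronger hypothesis it persists with restricted strong convexity and $\ell_p$ restricted isometry for any $p<2$. The proof embeds a fault-tolerant computation into the sparse solution of a linear system.

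\vspace{3mm}
\noindent{\bf Keywords:} $\ell_0$-regularized optimization, Newton method, Support identification, Restricted isometry, P-hardness

\vspace{3mm}
\noindent{\bf Mathematical Subject Classification:} 65K05 $\cdot$ 90C60 $\cdot$ 68Q17 $\cdot$ 94A12
\end{abstract}

\section{Introduction}
\noindent Compressed sensing (CS) recovers a sparse vector $\bx^*\in\R^n$ from measurements $\by=A\bx^*$, where $A\in\R^{m\times n}$. One way to do so is to solve the $\ell_0$-regularized problem
\begin{equation}\label{L0}
\min_{\bx\in\R^n}~f(\bx)+\lambda\|\bx\|_0,\qquad f(\bx):=\tfrac12\|A\bx-\by\|_2^2,
\end{equation}
with a small $\lambda>0$. Zhou, Pan and Xiu \cite{ZPX} asked for a globally and quadratically convergent algorithm for $\ell_0$-regularized problems. They proposed the Newton method NL0R and offered its quadratic rate as an explanation of the speed of methods that take Newton steps.

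That rate applies once the working set has stopped changing. For least squares, a single Newton step then ends the run. All of the work lies in the identification phase, whose length may depend on the smallest nonzero entry of $\bx^*$. A rate that accounts for the total work has to be \emph{uniform}: it has to bound the number of iterations for a given accuracy without reference to that entry.

\subsection{Selective Literature Review}
\noindent We review the known rates first and the known limitations second.

{\bf (a) Convergence rates.} Quadratic convergence after identification has been proved for NL0R \cite{ZPX}, for Newton hard-thresholding pursuit \cite{ZXQ} and for many later variants, a recent one being \cite{CHLY}. Reweighted least squares with nonconvex weights is superlinear under the null space property, in a neighbourhood governed by the smallest nonzero entry \cite{DDFG}. The uniform rates known to us for deterministic classes of matrices are linear. Examples are hard-thresholding pursuit under restricted isometry \cite{Fou}, and reweighted least squares \cite{KMS} and restarted first-order methods \cite{RBA} under the null space property. Hard-thresholding pursuit also terminates within $O(\|\bx^*\|_0)$ iterations \cite{BFH}. Adjacency matrices of expanders are restricted isometries in the $\ell_1$ norm \cite{BGIKS}, and for them a median iteration converges linearly \cite{BIR,FR}. The $\ell_p$ version of restricted isometry is studied in \cite{AGR}.

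{\bf (b) Lower bounds.} Finding sparse solutions is NP-hard in general \cite{Nat}, and a recent conditional barrier concerns the extra sparsity that ill-conditioning forces \cite{LMW}. Such results do not apply when recovery takes polynomial time. Linear programming is P-complete \cite{DLR}, and hence is not expected to admit fast parallel algorithms \cite{GHR}. However, the usual gate-by-gate reductions conflict with uniqueness of sparse solutions, see Example \ref{ex}. Oracle bounds such as \cite{DEM} count matrix--vector products, and do not restrict a method that can factor $A$. We know of no hardness result for exact recovery under a restricted isometry or null space condition. This leaves the following question: on well-posed CS problems, can Newton steps, or linear algebra of any kind, give a uniform rate that is substantially better than linear?

\subsection{Contributions}
\noindent We answer the question negatively, subject to complexity hypotheses. The main result, Theorem \ref{hard1}, turns any Boolean circuit into a noiseless CS problem of quasi-polynomial size. The matrix has the $\ell_1$ restricted isometry and null space properties with constants as small as desired, and one entry of the global minimizer of \eqref{L0} reveals the output of the circuit.

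The reduction uses only polylogarithmically many bits of accuracy per layer of the circuit, and so it gives the exact exponent. For $B$ bits of accuracy, $B$ iterations suffice (Theorem \ref{linear}). If $B^{1-\gamma}$ iterations sufficed, up to polylogarithmic factors, then every language in P could be decided in space $N^\eta$ for every $\eta>0$. A uniform quadratic rate would put P in polylogarithmic space (Theorem \ref{lower}). NL0R with continuation does solve the hard instances, at an exactly linear rate (Theorem \ref{newton}).

A second reduction, Theorem \ref{hard2}, produces matrices that are also restricted isometries in $\ell_p$, for any prescribed $p<2$, and that make $f$ restricted strongly convex with a nearly optimal constant. The resulting lower bound rests on a stronger hypothesis. We do not settle the case of two-sided restricted isometry in $\ell_2$.

Several tools are borrowed. Computing on polynomial encodings comes from secure and fault-tolerant computation \cite{BGW,Spi}, and lowering degrees one variable at a time is due to Shen \cite{Shen}. Sensing matrices with columns indexed by polynomials appear in \cite{DeV}. The expansion estimate is a theorem of Kalev and Ta-Shma \cite{KT}. The new ingredients are the translation of an encoded computation into one sparse linear system, and a choice of evaluation points that gives lossless expansion in every variable while keeping the alphabet small.

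\subsection{Organization and Notation}
\noindent Section \ref{sec2} defines the instances and the methods, and proves the linear rate. Section \ref{sec3} constructs the hard instances. Section \ref{sec4} runs NL0R on them and derives the lower bounds. Section \ref{sec5} concludes.

A vector is $K$-sparse if it has at most $K$ nonzero entries. For an index set $S$, the vector $\bv_S$ agrees with $\bv$ on $S$ and vanishes elsewhere. The columns of $A$ are $\ba_i$ and its entries are $a_{ji}$. For a prime $q$, we write $\F_q$ for the field with $q$ elements. Logarithms are binary, and $\plog N$ stands for $(\log N)^{O(1)}$.

\section{Regular Instances}\label{sec2}
\noindent We fix a rational $\delta\in(0,1/100]$ throughout. Implied constants may depend on it.

\subsection{Optimality}
\noindent A matrix $A$ has the property $\RIP_r(K,\delta)$ if, for some $c>0$,
\begin{equation}\label{rip}
(1-\delta)\|\bv\|_r\le c\|A\bv\|_r\le(1+\delta)\|\bv\|_r\qquad\text{for all $K$-sparse }\bv.
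\end{equation}

\begin{definition}
Let $A$ and $\by=A\bx^*$ be rational, with $\|\bx^*\|_0=s$ and $\|\bx^*\|_1\le1$. Put $K:=\lceil s/\delta\rceil$. The instance $(A,\by,s)$ is \emph{regular} if
\begin{itemize}
\item[(R1)] $A$ has $\RIP_1(K,\delta)$;
\item[(R2)] $\|\bv_S\|_1\le\delta\|\bv\|_1$ whenever $A\bv=0$ and $|S|\le s$.
\end{itemize}
For $p\in[3/2,2)$, it is \emph{$p$-regular} if in addition
\begin{itemize}
\item[(R3)] $A$ has $\RIP_r(K,\delta)$ for every $r\in[1,p]$;
\item[(R4)] $\|A\bv\|_2\ge(1-\delta)\big(\max_i\|\ba_i\|_2\big)\|\bv\|_2$ for all $K$-sparse $\bv$.
\end{itemize}
\end{definition}

Condition (R2) is the null space property, under which basis pursuit recovers $\bx^*$. Condition (R4) is restricted strong convexity of $f$.

\begin{lemma}\label{global}
Let (R1) hold with the scale $c$, and let $\underline x$ be the smallest nonzero magnitude in $\bx^*$. If $0<\lambda<\underline x^2/(8c^2ms)$, then $\bx^*$ is the unique global minimizer of \eqref{L0}.
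\end{lemma}
\begin{proof}
Suppose $f(\bx)+\lambda\|\bx\|_0\le\lambda s$. Then $\|\bx\|_0\le s$. If $\|\bx\|_0=s$, then $A\bx=\by$, and (R1) gives $\bx=\bx^*$. Otherwise $\|\bx-\bx^*\|_1\ge\underline x$. Hence $\|A\bx-\by\|_2\ge\underline x/(2c\sqrt m)$ and $f(\bx)>\lambda s$, a contradiction.
\end{proof}

\subsection{Parallel methods and linear convergence}
\noindent A method receives an instance and an integer $B$, and has to find $\bx$ with $\|\bx-\bx^*\|_\infty\le2^{-B}$. Let $Z$ be the bit length of the instance plus $B$.

\begin{definition}\label{method}
A method is \emph{parallel} if it keeps a state of $Z^{O(1)}$ bits containing the iterate $\bx^k$, and if the initial state and the update of the state are computed by logspace-uniform Boolean circuits of size $Z^{O(1)}$ and depth $\plog Z$. It has \emph{gain} $\gamma\in(0,1]$ on a class of instances if there is a constant $c$ such that, for every instance in the class and every $B$,
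\begin{equation}\label{gain}
\|\bx^k-\bx^*\|_\infty\le2^{-B}\qquad\text{for}\quad k=\lceil B^{1-\gamma}\log^cZ\rceil.
\end{equation}
\end{definition}

Rational arithmetic, matrix products, sorting, thresholding and the solution of linear systems all have such circuits \cite{Ber,GHR}. The trial steps of a line search can be tested simultaneously. So NL0R, hard-thresholding pursuit, reweighted least squares and interior point methods are parallel when run with polynomial precision.

An error bound $\exp(-k^{1+\gamma'})$ with $\gamma'>0$ gives a positive gain. Quadratic convergence that sets in after $\plog Z$ iterations gives gain $1$, because $\log B\le\log Z$. Linear convergence corresponds to $\gamma=0$, and it is attained by the following iteration. Start from $\bx^0=0$ and set
\begin{equation}\label{median}
d^k_i\in\operatorname*{argmin}_{t\in\R}\|\by-A\bx^k-t\ba_i\|_1,\qquad \bx^{k+1}=H_s(\bx^k+\bd^k),
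\end{equation}
where $H_s$ keeps $s$ entries of largest magnitude. For expanders this is the method of \cite{BIR}, and the next theorem is known in that case. We give a proof that uses only (R1).

\begin{theorem}[Linear convergence]\label{linear}
Under (R1), the iteration \eqref{median} satisfies $\|\bx^{k+1}-\bx^*\|_1\le0.4\|\bx^k-\bx^*\|_1$. With rounding, it is a parallel method that reaches accuracy $2^{-B}$ in $B$ iterations.
\end{theorem}
\begin{proof}
The iteration is unchanged if $(A,\by)$ is scaled, so let $c=1$ in \eqref{rip}. For a $K$-sparse $\bv$, define
\[
o_j(\bv):=\sum_i|a_{ji}v_i|-\max_i|a_{ji}v_i|.
\]
Give the entries of $\bv$ independent random signs and take expectations in \eqref{rip}. Since $\|\cdot\|_2\le(\|\cdot\|_1+\|\cdot\|_\infty)/2$, we obtain
\[
(1-\delta)\|\bv\|_1\le\sum_j\Big(\sum_ia_{ji}^2v_i^2\Big)^{1/2}\le(1+\delta)\|\bv\|_1-\frac12\sum_jo_j(\bv).
\]
Thus $\sum_jo_j(\bv)\le4\delta\|\bv\|_1$.

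Let $\be:=\bx^*-\bx^k$, and let $S$ be the union of the supports of $\bx^*$, $\bx^k$ and $\bx^{k+1}$. Put $\bw:=(\bd^k-\be)_S$ and $v_i:=\max\{|e_i|,|w_i|\}$. For $i\in S$ let $\rho^i:=A\be-e_i\ba_i$. The choice of $d_i^k$ gives $\|\rho^i-w_i\ba_i\|_1\le\|\rho^i\|_1$. As $|\alpha-\beta|\ge|\alpha|+|\beta|-2\min\{|\alpha|,|\beta|\}$, it follows that
\[
|w_i|\,\|\ba_i\|_1\le2\sum_j\min\{|\rho^i_j|,|a_{ji}w_i|\}.
\]
Fix a row $j$. For one index $i\in S$ maximizing $|a_{ji}v_i|$, the minimum is at most $|\rho^i_j|\le o_j(\bv)$. For the other indices the minima are at most $|a_{ji}v_i|$, and these add up to $o_j(\bv)$. Summing over $i\in S$ yields
\[
(1-\delta)\|\bw\|_1\le16\delta(\|\be\|_1+\|\bw\|_1),
\]
so $\|\bw\|_1\le0.2\|\be\|_1$. The vector $\bx^{k+1}$ is a best $s$-sparse approximation of $(\bx^k+\bd^k)_S=\bx^*+\bw$. Hence $\|\bx^{k+1}-\bx^*\|_1\le2\|\bw\|_1\le0.4\|\be\|_1$.

Each $d_i^k$ is a weighted median and is found by sorting. If the iterates are rounded to multiples of $2^{-B}/(10s)$, induction gives $\|\bx^k-\bx^*\|_1\le2^{-k}$ for $k\le B$.
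\end{proof}

The next example shows why a matching lower bound needs more than a gadget for each gate.

\begin{example}\label{ex}
Suppose that two bits $\alpha,\beta$ contribute additively to a right-hand side, so that $\by_{\alpha\beta}=\by'_\alpha+\by''_\beta$. Suppose also that $\by_{\alpha\beta}=A\bx_{\alpha\beta}$ with an $s$-sparse $\bx_{\alpha\beta}$ in all four cases. Then $\bx_{00}+\bx_{11}-\bx_{01}-\bx_{10}$ is a $4s$-sparse null vector, and it vanishes by (R1). Every entry of $\bx_{\alpha\beta}$ is therefore affine in $(\alpha,\beta)$. In particular, no entry can represent the product $\alpha\beta$.
\end{example}

So two pieces of data can be combined only if they are never stored independently. We will keep the entire state of the computation inside one error-correcting code.

\section{Hard Instances}\label{sec3}
\noindent We first show how a network of local decoders becomes a CS problem, and then build networks that compute.

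\subsection{Decoding networks}
\noindent A \emph{decoding network} of degree $q$ has $s$ nodes arranged in layers $0,\dots,R$. Every node has $q$ incoming wires, and every node outside layer $R$ has $q$ outgoing wires. The wires entering layer $0$ are the \emph{input wires}. Each other wire goes from a node of some layer to a node of the next layer.

Every node $u$ has a finite set $\Sigma_u$ of labels, and the wires carry symbols from a finite set $\Gamma$. A wire $e$ entering $u$ comes with a map $\mathrm{in}_e:\Sigma_u\to\Gamma$, and a wire $e$ leaving $u$ comes with a map $\mathrm{out}_e:\Sigma_u\to\Gamma$. A \emph{run} is a choice of labels $\omega_u\in\Sigma_u$ such that $\mathrm{out}_e(\omega_u)=\mathrm{in}_e(\omega_{u'})$ for every wire $e$ from $u$ to $u'$. With $K=\lceil s/\delta\rceil$, the network is \emph{$\varepsilon$-lossless} if
\begin{equation}\label{lossless}
\sum_{e\text{ entering }u}|\mathrm{in}_e(\Omega)|\ge(1-\varepsilon)q|\Omega|\qquad\text{for all $u$ and all }\Omega\subseteq\Sigma_u\text{ with }|\Omega|\le K.
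\end{equation}

Define two zero-one matrices $P$ and $Q$, with rows indexed by pairs $(e,\xi)$, $\xi\in\Gamma$, and columns indexed by pairs $(u,\omega)$, $\omega\in\Sigma_u$. The entry of $P$ is one when $e$ enters $u$ and $\mathrm{in}_e(\omega)=\xi$. The entry of $Q$ is one when $e$ leaves $u$ and $\mathrm{out}_e(\omega)=\xi$. Given a run, set
\begin{equation}\label{inst}
\theta:=\frac1{qK},\qquad A:=P-\theta Q,\qquad x^*_{(u,\omega_u)}:=\frac{\theta^t}{s}\quad\text{for $u$ in layer $t$},
\end{equation}
and let the other entries of $\bx^*$ be zero. Then $\|\bx^*\|_0=s$ and $\|\bx^*\|_1\le1$. On the rows of a wire between two nodes, the two contributions to $\by=A\bx^*$ cancel. Therefore
\begin{equation}\label{rhs}
y_{(e,\xi)}=\begin{cases}1/s,&\text{if $e$ is an input wire entering $u$ and }\xi=\mathrm{in}_e(\omega_u),\\0,&\text{otherwise.}\end{cases}
\end{equation}
Thus $\by$ can be written down from the input symbols alone, while $\bx^*$ records the whole run.

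\begin{lemma}[Restricted isometry]\label{iso}
Let the network be $\varepsilon$-lossless with $\varepsilon<1/6$. For every $K$-sparse $\bv$ and $r\in[1,2]$,
\begin{equation}\label{iso1}
\big|\,q^{-1/r}\|A\bv\|_r-\|\bv\|_r\big|\le\big(\varepsilon+(\varepsilon K^{r-1})^{1/r}+1/q\big)\|\bv\|_r.
\end{equation}
If $3\varepsilon\sqrt K\le1$, then also
\begin{equation}\label{iso2}
q^{-1/2}\|A\bv\|_2\ge\big((1-3\varepsilon\sqrt K)^{1/2}-1/q\big)\|\bv\|_2.
\end{equation}
Finally, every $\bv$ with $A\bv=0$ satisfies
\begin{equation}\label{iso3}
(1-2\varepsilon)\|\bv_S\|_1\le(2\varepsilon+\theta)\|\bv\|_1\qquad\text{for }|S|\le s.
\end{equation}
\end{lemma}
\begin{proof}
We use the ordering argument of \cite{BGIKS}. Columns of $P$ from different nodes meet disjoint rows. So by \eqref{lossless}, any $j\le K$ columns of $P$ meet at least $(1-\varepsilon)qj$ rows.

Number the support of $\bv$ so that $|v_1|\ge|v_2|\ge\cdots$. Call the first of these columns that meets a row the \emph{leader} of that row. Let $c_i$ count the rows that column $i$ meets without being their leader. Then $c_1+\dots+c_j\le\varepsilon qj$ for all $j$, and summation by parts gives $\sum_ic_i|v_i|^r\le\varepsilon q\|\bv\|_r^r$. Write $P\bv=\bw+\bw'$, where $\bw$ consists of the contributions of the leaders. We have
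\[
(1-\varepsilon)q\|\bv\|_r^r\le\|\bw\|_r^r\le q\|\bv\|_r^r,\qquad\|\bw'\|_1\le\varepsilon q\|\bv\|_1,\qquad\|\bw'\|_\infty\le\|\bv\|_1.
\]
Hence $\|\bw'\|_r^r\le\varepsilon q\|\bv\|_1^r\le\varepsilon qK^{r-1}\|\bv\|_r^r$. A column of $Q$ has at most $q$ ones, so
\[
\|\theta Q\bv\|_r\le\theta q^{1/r}\|\bv\|_1\le q^{1/r-1}\|\bv\|_r.
\]
The triangle inequality now gives \eqref{iso1}. It also gives \eqref{iso2}, because
\[
\|P\bv\|_2^2\ge\|\bw\|_2^2-2\|\bw\|_\infty\|\bw'\|_1\ge q(1-\varepsilon-2\varepsilon\sqrt K)\|\bv\|_2^2.
\]
For the last claim we use \cite[Theorem 13.11]{FR}. If a zero-one matrix $P$ has $q$ ones per column, and any $j\le2s$ of its columns meet at least $(1-\varepsilon)qj$ rows, then
\[
(1-2\varepsilon)\|\bv_S\|_1\le2\varepsilon\|\bv\|_1+\|P\bv\|_1/q\qquad\text{for all $\bv$ and }|S|\le s.
\]
When $A\bv=0$ we have $\|P\bv\|_1=\theta\|Q\bv\|_1\le\theta q\|\bv\|_1$, and \eqref{iso3} follows.
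\end{proof}

The difficulty lies in \eqref{lossless}. Each single node has to expand sets that are larger than the entire network.

\subsection{Computing on encoded data}
\noindent Let $H:=\{0,\dots,d-1\}$ and $M\ge2$. A \emph{line program} acts on an array of bits indexed by $H^M$. Each step has a direction $i\in\{1,\dots,M\}$. In the step, every cell is simultaneously replaced by a Boolean function of two cells on the line through it in direction $i$. The function and the two cells may vary from cell to cell. We require that all cells hold the output bit at the end. This costs $M$ extra steps, which copy one cell along each direction in turn.

Let $q\ge d$ be prime, and regard $H$ as a subset of $\F_q$. The \emph{extension} of an array $H^M\to\F_q$ is the unique polynomial in $\F_q[X_1,\dots,X_M]$ that interpolates it and has degree less than $d$ in each variable. A Boolean function of two bits is a constant plus a quadratic form in them. So if $G$ is the extension of the current array, the array after a step in direction $i$ is interpolated by
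\begin{equation}\label{op1}
C+\sum_{h,h'\in H}C_{hh'}\cdot G|_{X_i=h}\cdot G|_{X_i=h'},
\end{equation}
where $C$ and $C_{hh'}$ are the extensions of the coefficient arrays of the step. This polynomial has degree less than $3d$ in each variable. To obtain the extension of the new array, apply for $i=1,\dots,M$ the operation
\begin{equation}\label{op2}
G\longmapsto\sum_{h\in H}\ell_h(X_i)\cdot G|_{X_i=h},
\end{equation}
where the $\ell_h$ are the Lagrange polynomials of $H$.

A program with $J$ steps thus yields polynomials $G_0,\dots,G_R$ with $R=(M+1)J$, all of degree less than $3d$ in each variable. Here $G_0$ is the extension of the initial array, and $G_R$ is the constant equal to the output. Each $G_{t+1}$ arises from $G_t$ by \eqref{op1} or \eqref{op2} in some direction $i_t$. Put $i_R:=1$ and
\begin{equation}\label{par}
s:=(R+1)q^{M-1},\qquad K:=\lceil s/\delta\rceil,\qquad b:=\lceil\log(qK)\rceil.
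\end{equation}
We will evaluate these polynomials at points of a larger ring.

\begin{definition}
An \emph{evaluation system} of length $\nu$ consists of a commutative $\F_q$-algebra $\K$, points $\alpha_{i,a}\in\K$ for $1\le i\le M$ and $a\in\F_q$, finite sets $\Sigma_i\subset\K[X]$, and a finite set $\Gamma\subset\K$ containing $0$. For each $i$ we require the following.
\begin{itemize}
\item[(E1)] If $G\in\F_q[X_1,\dots,X_M]$ has degree less than $3d$ in each variable, then any substitution $X_i=X$, $X_j=\alpha_{j,a_j}$ $(j\ne i)$ turns it into an element of $\Sigma_i$. Moreover, $\omega(\alpha_{i,a})\in\Gamma$ for all $\omega\in\Sigma_i$ and $a\in\F_q$.
\item[(E2)] There is an injection $\Phi$ from $\Sigma_i$ into the polynomials of degree less than $\nu$ in $\F_q[z]$ such that, for each $a$, the value $\omega(\alpha_{i,a})$ determines $\Phi(\omega)\bmod(z-a)^b$.
\end{itemize}
\end{definition}

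Condition (E2) lets us use the main theorem of Kalev and Ta-Shma. They state it for the values $g(a),g'(a),\dots,g^{(b-1)}(a)$, which carry the same information as $g\bmod(z-a)^b$ when $b\le q$.

\begin{lemma}[\cite{KT}]\label{KT}
Let $q$ be prime and $15\le b\le\nu\le q$. For every set $\Omega$ of polynomials of degree less than $\nu$ in $\F_q[z]$,
\[
\sum_{a\in\F_q}\big|\{g\bmod(z-a)^b:g\in\Omega\}\big|\ge\Big(q-\frac{\nu(b+1)}2\,(q|\Omega|)^{1/(b+1)}\Big)|\Omega|.
\]
\end{lemma}

\begin{lemma}[Simulation]\label{sim}
Let a line program and an evaluation system with $15\le b\le\nu\le q$ be given. There is a decoding network of degree $q$ with $s$ nodes and layers $0,\dots,R$ that is $\varepsilon$-lossless for $\varepsilon=\nu(b+1)/q$. For every initial array it has a run whose input symbols are
\begin{equation}\label{inp}
G_0(\alpha_{1,a_1},\dots,\alpha_{M,a_M}),\qquad(a_1,\dots,a_M)\in\F_q^M,
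\end{equation}
and in which every node of layer $R$ is labelled by the output bit, viewed as a constant polynomial.
\end{lemma}
\begin{proof}
The nodes of layer $t$ are the $q^{M-1}$ lines of $\F_q^M$ in direction $i_t$, and their label set is $\Sigma_{i_t}$. The wires entering layer $t$ are the points of $\F_q^M$. Such a wire enters the line of layer $t$ through that point. If $t\ge1$, it leaves the line of layer $t-1$ through that point.

Fix a node $u$ of layer $t$, write $i=i_t$, and let $(a_j)_{j\ne i}$ be the fixed coordinates of the line. Denote by $G^u\in\K[X]$ the result of the substitution in (E1). If $t<R$, define for $\omega\in\Sigma_i$
\[
\Psi_u(\omega):=C^u+\sum_{h,h'}C_{hh'}^u\,\omega(h)\,\omega(h')\qquad\text{or}\qquad\Psi_u(\omega):=\sum_h\ell_h(X)\,\omega(h),
\]
according to whether $G_{t+1}$ arises by \eqref{op1} or by \eqref{op2}. Substitution is a ring homomorphism, so $\Psi_u(G_t^u)=G_{t+1}^u$.

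Consider the point of $u$ whose $i$th coordinate is $a$. On the corresponding incoming wire set $\mathrm{in}_e(\omega):=\omega(\alpha_{i,a})$. On the corresponding outgoing wire set $\mathrm{out}_e(\omega):=\Psi_u(\omega)(\alpha_{i,a})$ if this value is in $\Gamma$, and $0$ otherwise. None of these maps depends on the initial array.

By (E1), the labels $\omega_u:=G_t^u$ are admissible. On the wire at $(a_1,\dots,a_M)$ between layers $t$ and $t+1$, both ends give $G_{t+1}(\alpha_{1,a_1},\dots,\alpha_{M,a_M})$, which lies in $\Gamma$ by (E1). So these labels form the required run.

Finally, let $\Omega\subseteq\Sigma_i$ with $|\Omega|\le K$. By (E2), the left side of \eqref{lossless} is at least the sum in Lemma \ref{KT} for the set $\Phi(\Omega)$. Since $(qK)^{1/(b+1)}\le2$, that sum is at least $(q-\nu(b+1))|\Omega|$.
\end{proof}

\begin{lemma}[Evaluation points]\label{points}
The following evaluation systems exist. In both, $|\Sigma_i|=q^\nu$.
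\begin{itemize}
\item[{\rm 1)}] For $d=2$ and any $M$, a system with $\nu=36Mb$ and $|\Gamma|=q^{6(M+1)b}$.
\item[{\rm 2)}] For $M=2$ and any $d$, a system with $\nu=3db$ and $|\Gamma|=q^{b^2}$.
\end{itemize}
\end{lemma}
\begin{proof}
1) Let $\K:=\F_q[z]$ and $L:=6Mb$. In every direction use the same points
\[
\alpha_{i,a}:=z^L\bmod(z-a)^b,
\]
which have degree less than $b$. Let $\Sigma_i$ consist of the polynomials of degree less than $6$ in $X$ and less than $L$ in $z$. Let $\Gamma$ consist of the polynomials of degree less than $L+6b$ in $z$. Each substitution of a point raises the degree in $z$ by less than $6b$, which proves (E1). The map $\Phi(\omega):=\omega(z^L)$ is injective on $\Sigma_i$, and its values have degree less than $6L=\nu$. Since $\alpha_{i,a}\equiv z^L$ modulo $(z-a)^b$, we have $\omega(\alpha_{i,a})\equiv\Phi(\omega)$ modulo $(z-a)^b$. This proves (E2).

2) Let $\Gamma=\K:=\F_q[z_1,z_2]/(z_1^b,z_2^b)$ and $\alpha_{i,a}:=a+z_i$. Let $\Sigma_1$ consist of the polynomials
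\[
\omega=\sum_{j<b}z_2^j\,g_j(X),\qquad g_j\in\F_q[X],\quad\deg g_j<3d,
\]
and define $\Sigma_2$ symmetrically. Then (E1) is immediate. The map $\Phi(\omega):=\sum_{j<b}z^{3dj}g_j(z)$ is injective, and its values have degree less than $3db$. The value $\omega(a+z_1)$ determines every $g_j\bmod(z-a)^b$, and hence $\Phi(\omega)\bmod(z-a)^b$. The case $i=2$ is the same.
\end{proof}

With $M$ variables, the second system would need $b^M$ field elements per symbol. The first needs only $O(Mb)$, which is what keeps the following reduction quasi-polynomial.

\subsection{Hardness of exact recovery}
\noindent We write Boolean circuits with OR and NOR gates. A gate without inputs is a constant.

\begin{theorem}[P-hardness]\label{hard1}
Let $\mathcal C$ be a circuit with one output, at most $N$ gates including the inputs, and depth at most $D\le N$. In space $\plog N$ one can compute a matrix $A\in\R^{m\times n}$ with $m<n\le2^{O(\log^3N)}$, integers $s$ and $j_0$, a rational $\underline x\ge2^{-O(D\log^4N)}$, and a circuit of depth $\plog N$ that maps each input of $\mathcal C$ to a vector $\by$. For every input, the following hold.
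\begin{itemize}
\item[{\rm 1)}] The instance $(A,\by,s)$ is regular, and $\underline x$ is the smallest nonzero entry of $\bx^*$.
\item[{\rm 2)}] $x^*_{j_0}=\underline x$ if $\mathcal C$ outputs $1$, and $x^*_{j_0}=0$ otherwise.
\end{itemize}
In particular, finding the support of the global minimizer of \eqref{L0} on regular instances is P-hard under polylogarithmic-space reductions.
\end{theorem}
\begin{proof}
After padding, we may assume that $N=2^\mu$ is large and that the gates are indexed by $\{0,1\}^\mu$. Treat each input as the OR of itself. Give the inputs their values and the other gates the value $0$, and update all gates simultaneously $D+1$ times. Every gate then has its correct value.

We simulate this by a line program with $d=2$ and $M=2\mu$. The cells are the pairs $(g,h)$ of gates, and initially $(g,h)$ holds the value of $h$. One step sets to zero the cells for which $h$ does not feed $g$. In the next $\mu$ steps, every cell takes the OR with its neighbour along each coordinate of $h$. One more step negates the cells for which $g$ is a NOR gate. Now $(g,h)$ holds the updated value of $g$, and the next update is done with the two indices exchanged. At the end we copy the cell $(g_0,g_0)$ of the output gate $g_0$ to all cells. The program has $O(D\mu)$ steps, so $R=O(D\mu^2)$.

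Take a prime $q\in[\mu^4,2\mu^4]$ and the system of Lemma \ref{points} 1). By \eqref{par},
\[
b=O(\mu\log\mu),\qquad\nu=O(\mu^2\log\mu),\qquad\varepsilon=\frac{\nu(b+1)}q=O\Big(\frac{\log^2\mu}{\mu}\Big).
\]
So $15\le b\le\nu\le q$ for large $N$. Apply Lemma \ref{sim} and form the instance \eqref{inst}. As $\varepsilon$ and $1/q$ tend to zero, \eqref{iso1} with $r=1$ gives (R1), and \eqref{iso3} gives (R2). The dimensions are $m=sq|\Gamma|$ and $n=sq^\nu$, which satisfy the stated bounds. The smallest nonzero entry is $\underline x=\theta^R/s$, and $\log(1/\underline x)=O(Rb)=O(D\mu^4)$. Let $j_0$ be the column $(u,1)$, where $u$ is a node of layer $R$. Then 2) holds.

It remains to check the resources. Labels and symbols have $\plog N$ bits. The coefficient arrays of each step can be read from $\mathcal C$ in logarithmic space. Each of $C^u$ and $C^u_{hh'}$ is a sum, over the $N^2$ cells, of a coefficient times a product of $M$ linear factors. Hence every entry of $A$ is computable in space $\plog N$. Each symbol \eqref{inp} is a sum of $N^2$ fixed ring elements multiplied by bits of the initial array. So \eqref{rhs} is computed by trees of additions followed by equality tests. This circuit has depth $\plog N$ and can be written down in space $\plog N$. The last assertion follows from Lemma \ref{global}, with $c=1/q$, and the P-completeness of circuit evaluation \cite{GHR}.
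\end{proof}

For the second reduction, a \emph{register program} has $N$ one-bit registers that initially hold the input. It executes $D$ instructions, each of which overwrites one register with a Boolean function of two registers. The output is the final content of the first register.

\begin{theorem}[Hardness under restricted strong convexity]\label{hard2}
Fix $p\in[3/2,2)$. For every register program there are a matrix $A$ with $\log(mn)=O(\sqrt N\log^3(ND))$, integers $s$ and $j_0$, a rational $\underline x\ge2^{-O(D\log(ND))}$, and a circuit of size $m(ND)^{O(1)}$ and depth $\plog(ND)$ that maps each input to a vector $\by$, with the following properties. For every input the instance $(A,\by,s)$ is $p$-regular, and $x^*_{j_0}$ equals $\underline x$ times the output.
\end{theorem}
\begin{proof}
We may assume that $N$ is large. Let $M=2$ and $d=\lceil\sqrt N\rceil+1$, and store the registers in cells with both coordinates nonzero. An instruction with operands $(i',j')$ and $(i'',j'')$ and target $(i,j)$ takes five steps. Copy $(i',j')$ to $(0,j')$, and from there to $(0,0)$. Copy $(i'',j'')$ to $(0,j'')$. Write the function of $(0,0)$ and $(0,j'')$ into $(0,j)$. Copy $(0,j)$ to $(i,j)$. Hence $R=O(D)$.

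Let $\beta:=\lceil2/(2-p)\rceil$. Take a prime $q\in[(ND)^\beta,2(ND)^\beta]$ and the system of Lemma \ref{points} 2). Then $K=O(Dq)$, $b=O(\log(ND))$ and $\nu=O(\sqrt N\log(ND))$. So $15\le b\le\nu\le q$, and Lemma \ref{sim} applies with
\[
\varepsilon K^{p-1}=O\big(\nu bD\,q^{p-2}\big)=O\big(\nu bD/(ND)^2\big)=o(1).
\]
Since $p\ge3/2$, we also have $\varepsilon\sqrt K=o(1)$. The columns of $A$ have Euclidean norm at most $\sqrt{q(1+\theta^2)}$. Lemma \ref{iso} therefore gives (R1)--(R4). The remaining claims follow from $m=sq^{b^2+1}$, $n=sq^\nu$ and $\underline x=\theta^R/s$, with $j_0$ and the circuit for $\by$ chosen as in the previous proof.
\end{proof}

\section{Newton Method}\label{sec4}
\noindent We now show that the Newton method solves the instances of Section \ref{sec3} one layer at a time, and that a substantially faster method would speed up general computation.

\subsection{NL0R on the hard instances}
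\noindent We normalize the loss as $f(\bx)=\|A\bx-\by\|_2^2/(2q)$ and write $\bg^k=\nabla f(\bx^k)$. At iteration $k$, NL0R \cite{ZPX} forms the set
\[
\widetilde T_k=\{i:|x^k_i-\tau g^k_i|\ge\sqrt{2\tau\lambda_k}\},
\]
and adopts it as the working set $T_k$ if it contains an index outside $T_{k-1}$. It then computes the Newton direction $\bd^k$ for the equations $\nabla_{T_k}f(\bx)=0$ and $x_i=0$, $i\notin T_k$. When $\supp(\bx^k)\subseteq T_k$, this direction is accepted if $\langle\bg^k,\bd^k\rangle\le-\delta_0\|\bd^k\|_2^2$. The step length comes from an Armijo rule with parameter $\sigma<1/2$. We take $\delta_0\le1/2$ and decrease $\lambda_k$ geometrically, as in the implementation of \cite{ZPX}.

\begin{theorem}[Exactly linear convergence]\label{newton}
Consider an instance \eqref{inst} from an $\varepsilon$-lossless network with $\varepsilon\le1/20$. Let $\tau\in(0,1]$, $\lambda_k=\tau\theta^{2k}/(8s^2)$ and $\bx^0=0$. Then NL0R always takes the full Newton step, and
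\[
\|\bx^k-\bx^*\|_\infty=\theta^k/s\quad(0\le k\le R),\qquad\bx^{R+1}=\bx^*.
\]
\end{theorem}
\begin{proof}
Let $S:=\supp(\bx^*)$, let $S_k$ be its part in layers $0,\dots,k$, and put $S_{-1}:=\emptyset$. Note that $\theta\le1/100$. Restricted to the columns in $S$, each of $P$ and $Q$ has at most one nonzero entry per row. Every column has at most $q$ nonzero entries. Thus for $\bv$ supported in $S$,
\begin{equation}\label{gram}
\|(A^\top A-P^\top P)\bv\|_\infty\le3\theta q\|\bv\|_\infty.
\end{equation}
For $i\in S$ we have $(P^\top P\bv)_i=qv_i$. By \eqref{lossless}, two different labels of a node agree on at most $2\varepsilon q$ incoming wires. So $|(P^\top P\bv)_i|\le2\varepsilon q\|\bv\|_\infty$ for $i\notin S$.

Suppose that $k\le R$, that $T_{k-1}=S_{k-1}$, and that $\bx^k$ minimizes $f$ among the vectors supported in $S_{k-1}$. This holds for $k=0$. Let $\be:=\bx^*-\bx^k$ and $\rho:=\theta^k/s$, so that $\bg^k=-A^\top A\be/q$. For $i\in S_{k-1}$ we have $g^k_i=0$, and \eqref{gram} gives $|e_i|\le3\theta\|\be\|_\infty$. The largest entry of $\be$ therefore lies outside $S_{k-1}$, and $\|\be\|_\infty=\rho$. It follows that
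\[
\begin{array}{ll}
|x^k_i|\ge\rho/\theta-3\theta\rho\ge\rho,&i\in S_{k-1},\\[1mm]
|g^k_i|\ge(1-3\theta)\rho,&i\in S_k\setminus S_{k-1},\\[1mm]
|g^k_i|\le4\theta\rho,&i\in S\setminus S_k,\\[1mm]
|g^k_i|\le(2\varepsilon+3\theta)\rho,&i\notin S.
\end{array}
\]
Since $\sqrt{2\tau\lambda_k}=\tau\rho/2$, we get $T_k=\widetilde T_k=S_k$.

By \eqref{gram} and Gershgorin's theorem, the Hessian block on $S_k$ has eigenvalues at least $1-3\theta\ge1/2$. So the Newton direction is accepted. As $f$ is quadratic, $f(\bx^k+\bd^k)-f(\bx^k)=\langle\bg^k,\bd^k\rangle/2$, and the unit step passes the Armijo test. Hence $\bx^{k+1}$ minimizes $f$ among the vectors supported in $S_k$. This completes the induction, and $S_R=S$ gives $\bx^{R+1}=\bx^*$.
\end{proof}

\subsection{Optimality of linear convergence}
\noindent We can now rule out the rates \eqref{gain}.

\begin{theorem}[No uniform acceleration]\label{lower}
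Let $\gamma\in(0,1]$.
\begin{itemize}
\item[{\rm 1)}] If a parallel method has gain $\gamma$ on regular instances, then $\mathrm P\subseteq\mathrm{DSPACE}(N^\eta)$ for every $\eta>0$.
\item[{\rm 2)}] If a parallel method has gain $1$ on regular instances, then $\mathrm P\subseteq\mathrm{DSPACE}(\plog N)$.
\item[{\rm 3)}] If a parallel method has gain $\gamma$ on $p$-regular instances for some $p\in[3/2,2)$, then every register program with $N$ registers and $D$ instructions is equivalent to a circuit of size $2^{O(\sqrt N\log^3(ND))}$ and depth $D^{1-\gamma}(N\log(2D))^{O(1)}$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\mathcal C$ be a circuit of size $N$ and depth at most $D$. Apply Theorem \ref{hard1} and put $B:=\lceil\log(4/\underline x)\rceil=O(D\log^4N)$. We encode the entries of $\by$ with a fixed length, so that $Z=2^{O(\log^3N)}$ does not depend on the input.

Form a new circuit $\mathcal C'$ as follows. It computes $\by$ from the input, runs the method for the number of iterations in \eqref{gain} with $A$, $s$ and $B$ hard-wired, and tests whether the entry $j_0$ of the iterate exceeds $\underline x/2$. The error is at most $\underline x/4$, so $\mathcal C'$ computes the same function as $\mathcal C$. Moreover,
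\begin{equation}\label{speed}
\mathrm{size}(\mathcal C')\le2^{\plog N},\qquad\mathrm{depth}(\mathcal C')\le D^{1-\gamma}\plog N.
\end{equation}
By Theorem \ref{hard1} and the uniformity in Definition \ref{method}, the circuit $\mathcal C'$ and its depth bound are computable from $(\mathcal C,D)$ in space $\plog N$.

Now apply this transformation $j$ times, where $j$ is a constant. A polylogarithm of $2^{\plog N}$ is again $\plog N$. Hence \eqref{speed} gives an equivalent circuit of size $2^{\plog N}$ and depth $D^{(1-\gamma)^j}\plog N$. It is computable in space $\plog N$, since the bits of each intermediate circuit can be recomputed whenever they are needed. A depth-first evaluation stores one gate index and $O(1)$ further bits per level. So $\mathcal C$ can be evaluated in space $N^{(1-\gamma)^j}\plog N$.

Every language in P has logspace-uniform circuits of polynomial size. Taking $j$ large proves 1), and taking $j=1$ proves 2).

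For 3), construct $\mathcal C'$ once from Theorem \ref{hard2}. Here $B=O(D\log(ND))$ and $\log Z=O(\sqrt N\log^3(ND))$, which gives the stated size and depth.
\end{proof}

\begin{remark}[The hypotheses]
Some hypothesis is unavoidable. By Theorem \ref{linear} the problem is solvable in polynomial time, so if $\mathrm P=\mathrm{NC}$ a single parallel iteration solves it. The conclusions of 1) and 2) are believed to be false. The best known simulation of time $t$ uses space $O(\sqrt{t\log t})$ \cite{Wil}, whereas 1) gives an arbitrarily small power. Unless that happens, Theorems \ref{linear} and \ref{lower} show that the optimal exponent of $B$ on regular instances is exactly $1$.

Excluding the conclusion of 3) is a stronger assumption. When $D$ is a large power of $N$, that conclusion says that iterating any efficiently computable function on $N$ bits can be accelerated by a power of $D$ with about $2^{\sqrt N}$ processors. For a random function given as an oracle this is impossible, a fact that underlies proofs of sequential work \cite{MMV}.
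\end{remark}

\begin{remark}[The case $p=2$]
Our matrices are not restricted isometries in $\ell_2$ when $|\Sigma_u|\ge K|\Gamma|$. In that case some $K$ labels of a node share a symbol on an incoming wire. Their indicator vector $\bv$ satisfies $\|A\bv\|_2^2/q\ge(K/q)\|\bv\|_2^2$, and $K/q$ exceeds the number of layers. So Theorem \ref{hard2} provides restricted strong convexity but not restricted smoothness.
\end{remark}

\section{Conclusion}\label{sec5}
\noindent Quadratic convergence theorems for $\ell_0$-regularized optimization describe what happens after the support is known. We have shown that the preceding phase can carry out an arbitrary computation, even when the measurements are exact and the matrix is nearly an $\ell_1$ isometry on sparse vectors. Unless polynomial time can be simulated in very small space, no use of linear algebra improves the uniform linear rate on this class by a power. Two questions remain open. One is whether the reduction can be made of polynomial size. The other is whether the lower bound holds under the Euclidean restricted isometry property, or whether that class admits a uniformly superlinear method.

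\end{document}
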